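# The Space Needed by a Bayesian Relative of Winnow

Claude

*Autonomous unpublished manuscript*

## Abstract

Littlestone and Mesterharm turned a Bayesian learning algorithm into a mistake-driven one that keeps $n+2$ counts and makes $O(\delta^{-2}\log(n/\delta))$ mistakes when examples with $n$ boolean attributes are linearly separable with gap $\delta$. We show that no prior over models with independent trials allows a Bayesian algorithm to match this. For fixed $\delta\le 1/4$ and $\epsilon\le 1/100$, and large $n$, the space that a Bayesian algorithm needs just to hold its long-run mistake rate to $\epsilon$ is $n^{\Theta(\delta^{-1/2}\log(1/\epsilon))}$ words. The lower bound holds on independent, identically distributed data. It applies to every learner with deterministic updates whose predictions ignore the order of past trials. For order-ignoring learners with randomized updates and $s\le 2^{n/25}$ bits, we determine the best mistake rate up to factors logarithmic in $n$ when $\delta\le 1/17$, and up to a constant factor when $\delta\le n^{-1/2}$.

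## 1 Introduction

We compare two kinds of on-line learner by how much they must remember. Both work through a sequence of trials. A trial presents an instance $\mathbf x\in\{0,1\}^n$, the learner guesses a label, and the true label $y\in\{0,1\}$ is revealed. We call $(\mathbf x,y)$ an *example*. A *Bayesian* learner supposes that the examples are drawn independently from an unknown distribution, places a prior on that distribution, and guesses the label that is more probable given what it has seen. A *mistake-driven* learner changes its state only after a wrong guess.

Littlestone and Mesterharm [LM97] converted a learner of the first kind into one of the second kind, and called the result *apobayesian*. To state their bound, define a *score* to be a convex combination $f$ of the literals $x_i$ and $1-x_i$. A collection of examples is *$\delta$-separable* if there are a score $f$ and numbers $0\le b_0<b_1\le1$ with $b_1-b_0=\delta$ such that $f\le b_0$ on the examples labeled 0 and $f\ge b_1$ on those labeled 1. A distribution is $\delta$-separable if its support is. Their algorithm *SASB* keeps $n+2$ counts and makes at most $\frac{16}{\delta^2}\log\frac{8n}{\delta}$ mistakes on any $\delta$-separable sequence, a bound like that of Winnow [Lit88].

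Their paper leaves open whether the conversion is needed. A better prior might do the same job, although they point out that it could be costly, perhaps requiring a record of the correlations between all pairs of attributes. We determine the cost in space, up to a constant factor in the exponent.

Our lower bounds use just one property of Bayesian algorithms. Call a learner *order-blind* if, for every $\delta$-separable sequence and every instance, its probability of predicting 1 on that instance is the same after all reorderings of the sequence. The likelihood is a product over trials, so every Bayesian algorithm is order-blind. (We assume that ties and histories of probability zero are handled without regard to order.) Hence so is every program that computes the same predictions, whatever it stores.

A learner's update and prediction rules may be arbitrary functions of its state, its current input and the trial number. It uses *$s$ bits after $t$ trials* if at most $2^s$ states can be reached in exactly $t$ trials. It uses *$S$ words* if it uses $S\log_2(t+1)$ bits after $t$ trials, for every $t$. Thus a count occupies one word. The *mistake rate* of a learner on a distribution is $\limsup_T \mathbb E[M_T]/T$, where $M_T$ is the number of mistakes on $T$ independent examples.

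For learners with deterministic updates, we show that $n^{\Theta(\delta^{-1/2}\log(1/\epsilon))}$ words are necessary and sufficient for an order-blind learner to have mistake rate at most $\epsilon$ on all $\delta$-separable distributions. Here $\delta\le1/4$ and $\epsilon\le1/100$ are fixed and $n$ is large. The upper bound is attained by a Bayesian algorithm. We also show that, for fixed $C\ge1$, any such learner with $n^C$ words has a mistake rate of at least $\frac14-O(C^2\delta)$ on some $\delta$-separable distribution. On that distribution *SASB* makes $O(\log n)$ mistakes in total. Randomized updates help considerably, but we show that, for $\delta\le1/17$ and up to $2^{n/25}$ bits, they cannot do much better than keeping a random subsample. All of these bounds concern space. They do not limit the running time of a learner that stores all of its data.

The closest earlier work is that of Dagan and Feldman [DF20], which follows [DF19]. They prove exponential lower bounds for learning large-margin classifiers from non-adaptive statistical queries. We borrow their plan of splitting an instance into two halves, either of which may determine the label, and matching moments to hide which one does. Their learner sees averages with adversarial errors, whereas ours may keep exact counts or any nonlinear summary. The main new step in Section 3 shows that such summaries do not help. Memory lower bounds for general streaming learners appear in [DKS19,BBS22]. They concern finding a separator for a given data set, or learning from few examples, and since they apply equally to mistake-driven algorithms they cannot give our separation. Exchanging inputs that lead to the same state is a familiar device in streaming [FMS+10], and it yields linear structure when streams contain deletions [Gan08,LNW14]. Our streams have no deletions. A recent paper [OI26] shows that order invariance forces a class of parametric update rules to keep running averages of fixed features. We assume nothing about the form of the update.

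Section 2 gives the Bayesian algorithm and Section 3 the matching lower bound. Section 4 treats randomized updates, and Section 5 concludes.

## 2 A Bayesian Algorithm that Counts Conjunctions

We choose models whose log-likelihoods are polynomials of low degree, so that the posterior depends only on counts of short conjunctions. Polynomial log-likelihoods are used for this purpose in [HAB17], and Chebyshev polynomials are applied to margins in [KS08].

Let $0<\delta,\epsilon\le1$, and set $\lambda=\epsilon/3$ and $r=\lceil\delta^{-1/2}\log_2(6/\epsilon)\rceil$. The Chebyshev polynomial $C_r$ satisfies $|C_r|\le1$ on $[0,1]$. For $a\ge1+\delta/2$ it satisfies
$$C_r(a)\ge\tfrac12\big(a+\sqrt{a^2-1}\big)^r\ge\tfrac12(1+\sqrt\delta)^r\ge\tfrac12\,2^{r\sqrt\delta}\ge1/\lambda .$$

Let $\Theta$ contain one triple $\theta=(f,b_0,b_1)$ of gap $\delta$ for each pair of subsets $\{f\le b_0\}$, $\{f\ge b_1\}$ of the cube that can occur. There are at most $2^{n^2+1}$ threshold functions on the cube, so $\log_2|\Theta|\le2n^2+2$. Define
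$$\ell_\theta(\mathbf x,0)=\lambda\, C_r(1+f(\mathbf x)-b_0)^2,\qquad \ell_\theta(\mathbf x,1)=\lambda\, C_r(1+b_1-f(\mathbf x))^2 ,$$
and for $\mathbf x\ne\mathbf 0$ put
$$P(\mathbf x,y\mid\theta)=\lambda2^{-n}\,\frac{e^{-\ell_\theta(\mathbf x,y)}}{1+\lambda}.$$
The two arguments of $C_r$ sum to $2+\delta$, so one of the two losses is at least $1/\lambda$. Since $e^{-1/\lambda}\le\lambda$, the two labels of $\mathbf x$ together receive probability at most $\lambda2^{-n}$. At least $1-\lambda$ is therefore left over. We give it to $(\mathbf 0,1)$ if $f(\mathbf 0)\ge b_1$, and to $(\mathbf 0,0)$ otherwise. The prior is uniform on $\Theta$.

**Algorithm** *BCC* (Bayes with conjunction counts). The algorithm keeps counts $N_0,N_1$, and a count $N_{y,I}$ for each label $y$ and each set $I$ of at most $2r$ attributes.

**Initialization** All counts are 0.

**Prediction** Predict a label of greatest posterior predictive probability, choosing 0 in a tie.

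**Update** If $\mathbf x=\mathbf 0$, increment $N_y$. Otherwise increment each $N_{y,I}$ such that $x_i=1$ for all $i\in I$.

Each $\ell_\theta(\cdot,y)$ is a polynomial of degree at most $2r$, so the counts determine every likelihood exactly.

**Theorem 1** *Algorithm BCC uses at most $2(n+1)^{2r}+2$ words. On any $\delta$-separable sequence of $T$ examples it makes at most $\epsilon T+2n^2+2$ mistakes.*

*Proof.* We use the weighted majority argument [LW94]. Put $c(\mathbf 0)=1$ and $c(\mathbf x)=\lambda2^{-n}$ otherwise. Every model gives $\mathbf x$ total probability at most $c(\mathbf x)$. The predictive probability of the observed example is thus at most $c(\mathbf x)$, and at most $c(\mathbf x)/2$ when a mistake is made. A model $\theta$ that separates the sequence has loss at most $\lambda$ on each example, and so gives it probability at least $e^{-2\lambda}c(\mathbf x)$. This includes $\mathbf x=\mathbf 0$, because $1-\lambda\ge e^{-2\lambda}$. Multiplying over the trials gives $2^{-M_T}\ge e^{-2\lambda T}/|\Theta|$, and $2\lambda/\ln2\le\epsilon$. ∎

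## 3 A Lower Bound for Bayesian Algorithms

The lower bound requires only that, at one sample size, the learner keep no more than one bit per example. Its memory at all other times is unrestricted.

**Theorem 2** *Fix $0<\delta\le1/4$ and an integer $r\ge1$, and let $n$ be sufficiently large in terms of $\delta$ and $r$. Suppose that an order-blind learner with deterministic updates uses $k$ bits after $k$ trials, for some integer $2\le k\le n^{r/4}$. Then there is a random $\delta$-separable distribution such that, on independent examples from it, the probability of a mistake in trial $t+1$ is at least*
$$\epsilon_r=\tfrac14\operatorname{sech}^2(3r\sqrt\delta)$$
*for every $t\ge n^{r+1}$. Moreover, the learner has mistake rate at least $\epsilon_r$ on some fixed $\delta$-separable distribution.*

The predictions may be randomized, so the theorem also covers learners that sample from the posterior.

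**Corollary 1** *Let $\delta\le1/4$ and $\epsilon\le1/100$. Let $C^*$ be the infimum of those $C$ such that, for all large $n$, some Bayesian algorithm with $n^C$ words has mistake rate at most $\epsilon$ on every $\delta$-separable distribution. Then*
$$\frac{1}{48\sqrt\delta}\ln\frac1{4\epsilon}\ \le\ C^*\ \le\ 2\left\lceil\frac1{\sqrt\delta}\log_2\frac6\epsilon\right\rceil .$$
*The same bounds hold for order-blind learners with deterministic updates.*

*Proof.* The upper bound is Theorem 1. For the lower bound, let $\rho=\ln(1/(4\epsilon))/(6\sqrt\delta)>1$ and $r=\lfloor\rho\rfloor\ge\rho/2$. Then $\epsilon_r>\frac14e^{-6r\sqrt\delta}\ge\epsilon$. If $C<r/4$, Theorem 2 applies with $k=\lfloor n^{r/4}\rfloor$. ∎

The bound $\frac14-O(C^2\delta)$ of the introduction follows in the same way, from $r=\lfloor4C\rfloor+1$ and $\operatorname{sech}^2a\ge1-a^2$.

To prove Theorem 2 we build two distributions that give opposite labels to the same instances. Both give a little weight to a common *reserve* of examples. Because the learner has few states, almost any example can be traded for a combination of reserve examples without the learner noticing. A long series of trades turns a sample from one distribution into a sample from the other. Matching moments ensures that the reserve does not run out.

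### 3.1 Two distributions

The quadratically spaced points in the following lemma are adapted from Špalek's dual polynomial for OR [Špa08]. Let $g=\lfloor1/\delta\rfloor-1$, so that $g\ge1/(2\delta)$.

**Lemma 1** *If $L$ is a positive multiple of $(g+1)r^2$, there are distributions $P$ and $Q$ on $\{0,1\}^L$ such that:*

1. *every polynomial of degree at most $r$ has the same mean under $P$ and $Q$;*
2. *$Q$ is supported on vectors with at least $\delta L$ ones;*
3. *$P(\mathbf 0)\ge p$, where $p=\operatorname{sech}^2(2.3\,r\sqrt\delta)$.*

*Proof.* For $j=0,\dots,r$ let $\xi_j=L(r^2+gj^2)/((g+1)r^2)$. These are integers in $[\delta L,L]$, proportional to $a+j^2$ with $a=r^2/g$. By Lagrange interpolation, every univariate polynomial $\psi$ of degree at most $r$ satisfies
$$\psi(0)=\sum_{j=0}^r\omega_j\psi(\xi_j),\qquad \omega_j=\prod_{0\le l\le r,\ l\ne j}\frac{a+l^2}{l^2-j^2}.$$
In particular $\sum_j\omega_j=1$. Put $\Omega=\sum_j|\omega_j|$. Move the terms with $\omega_j<0$ to the left side and divide by $(1+\Omega)/2$. The two sides are now expectations under two distributions on $\{0,\dots,L\}$ with the same first $r$ moments. The left one gives 0 the probability $2/(1+\Omega)$.

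To draw from $P$ or $Q$, draw a number from the left or the right distribution respectively, and then a uniform vector with that many ones. The conditional mean of a monomial of degree at most $r$ is a polynomial of degree at most $r$ in the number of ones. This proves 1 and 2.

We have $\omega_0=\prod_{l=1}^r(1+a/l^2)$, and for $j\ge1$,
$$|\omega_j|=\omega_0\,\frac{2a}{a+j^2}\,\frac{(r!)^2}{(r+j)!\,(r-j)!}\le\omega_0\,\frac{2a}{a+j^2}.$$
The product formula for $\sinh$ and the partial fraction expansion of $\coth$ give
$$\Omega\le\frac{\sinh(\pi\sqrt a)}{\pi\sqrt a}\cdot\pi\sqrt a\coth(\pi\sqrt a)=\cosh(\pi\sqrt a).$$
Thus $P(\mathbf 0)\ge\operatorname{sech}^2(\pi\sqrt a/2)$, and $\pi\sqrt a/2\le\pi r\sqrt{\delta/2}\le2.3\,r\sqrt\delta$. ∎

Set $\eta=(p/4-\epsilon_r)/3>0$ and $m=\lceil2k/\eta\rceil$. Let $L$ be the least multiple of $(g+1)r^2$ that is at least $8\ln(2m/\eta)$, and let $d=\lfloor n/(2L)\rfloor$. Then $m=O(n^{r/4})$ and $L=O(\log n)$, with constants depending only on $\delta$ and $r$. An instance consists of two arrays $u,v\in\{0,1\}^{L\times d}$, with any remaining attributes set to 0.

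A *key* $\kappa$ specifies a column $j_l$ and a bit $\zeta_l$ for each row $l$. The *pattern* of an array $v$ is the vector $(v_{l,j_l}\oplus\zeta_l)_{l\le L}$. The array *matches* if its pattern is zero, and is *far* if its pattern has at least $\delta L$ ones. Let $P_\kappa$, $Q_\kappa$ and $Z_\kappa$ be the distributions on arrays in which the pattern is drawn from $P$, is drawn from $Q$, or is zero, and all other entries are independent fair bits. Let $U$ be the uniform distribution on arrays.

Choose independent uniform keys $\kappa$ for $u$ and $\kappa'$ for $v$. In all of our examples labeled 1 the array $u$ matches, and in all of those labeled 0 the array $v$ matches. Call the other array of an example its *free* array.

**(S)** *A collection of such examples is $\delta$-separable if, for one of the two labels, every example with that label has a far free array.*

If that label is 1, use as the score the fraction of ones in the pattern of $v$. If it is 0, use the fraction of zeros in the pattern of $u$.

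Define distributions $G_1$ and $G_0$ by choosing a uniform label and then drawing $(u,v)$ as follows.

| | label 1 | label 0 |
|---|---|---|
| $G_1$ | $Z_\kappa\times P_{\kappa'}$ | $Q_\kappa\times Z_{\kappa'}$ |
| $G_0$ | $Z_\kappa\times Q_{\kappa'}$ | $P_\kappa\times Z_{\kappa'}$ |

For $\sigma\in\{0,1\}$, the distribution $G_\sigma$ has a component of weight $p/2$ in which the instance is drawn from $Z_\kappa\times Z_{\kappa'}$ and the label is $\sigma$.

### 3.2 Trading against a reserve

Draw reserve examples $e_1,\dots,e_m$ with label 1 from $Z_\kappa\times U$, and $e_{m+1},\dots,e_{2m}$ with label 0 from $U\times Z_{\kappa'}$, independently given the keys. Let $\mathcal F$ be the event that all of their free arrays are far. Since $\delta\le1/4$, Hoeffding's inequality gives $\Pr[\mathcal F]\ge1-2me^{-L/8}\ge1-\eta$.

Call an example $z$ with label 1 *tradable* if there are $A,B\subseteq\{1,\dots,m\}$ with $|B|=|A|+1$ such that some ordering of $z,(e_i)_{i\in A}$ and some ordering of $(e_i)_{i\in B}$ take the learner from its initial state to the same state. Take the first such pair in a fixed enumeration, and define
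$$\Phi(z)=\mathbf 1_B-\mathbf 1_A\in\{-1,0,1\}^{2m}.$$
The coordinates of $\Phi(z)$ sum to 1. Each of $e_1,\dots,e_m$ is tradable, with $A$ empty. Put $\bar z=z$ if $z$ is tradable and $\bar z=e_1$ otherwise. Make the same definitions for label 0, using $e_{m+1},\dots,e_{2m}$. For given keys and reserve, let $\bar G_\sigma$ be the distribution of $\bar z$ when $z\sim G_\sigma$, and let
$$\mu=\mathbb E_{\bar G_1}\Phi-\mathbb E_{\bar G_0}\Phi .$$

**Lemma 2** *Averaging over the keys and the reserve:*

1. *$\Pr_{z\sim G_\sigma}[\bar z\ne z]\le\eta$ for $\sigma=0,1$;*
2. *$\mathbb E\,\mu_i^2\le d^{-r-1}$ for every $i$.*

*Proof.* By symmetry it is enough to consider label 1 and $i\le m$. Note that $\kappa'$ is independent of $(\kappa,e_1,\dots,e_m)$.

For part 1, condition on $\kappa$. The bits of $\kappa'$ are uniform, so averaging either $P_{\kappa'}$ or $Q_{\kappa'}$ over $\kappa'$ gives $U$. Hence $z,e_1,\dots,e_m$ are independent and identically distributed.

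Consider any $2k$ positions of this list. They have $\binom{2k}{k}>2^k$ subsets of size $k$, so two different subsets, presented in list order, lead to the same state. An entry that belongs to one of these subsets and not the other is tradable against the rest of the list. Therefore fewer than $2k$ entries of the list fail to be tradable against the rest. By exchangeability, $z$ fails with probability at most $2k/(m+1)\le\eta$.

For part 2, condition on $\kappa,e_1,\dots,e_m$. Let $F(v)$ be the mean of $\Phi_i(\bar z)$ for $z=((u,v),1)$ with $u\sim Z_\kappa$. Then $|F|\le1$, the function $F$ does not depend on $\kappa'$, and
$$\mu_i=\tfrac12\big(\mathbb E_{P_{\kappa'}}F-\mathbb E_{Q_{\kappa'}}F\big).$$
The remaining calculation is that of the pattern matrix method [She11]. Expand $F$ in the Fourier basis and write $\kappa'=(j_l,\zeta_l)_l$. A character involving a position outside the key has mean zero under both distributions. A character involving at most $r$ key positions has the same mean under both. So
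$$\mu_i=\sum_{S\subseteq\{1,\dots,L\},\ |S|>r}a_S\,(-1)^{\sum_{l\in S}\zeta_l}\,\hat F\big(\{(l,j_l):l\in S\}\big),$$
where the numbers $a_S\in[-1,1]$ depend only on $P$ and $Q$. When we square and average over the $\zeta_l$, the cross terms vanish. A fixed set of more than $r$ positions lies within the key with probability at most $d^{-r-1}$. Parseval's identity finishes the proof. ∎

### 3.3 Proof of Theorem 2

Choose $w$ uniformly from the probability simplex on $\{1,\dots,2m\}$. Let $D_\sigma$ draw from $\bar G_\sigma$ with probability $1-\eta$, and draw $e_i$ with probability $\eta w_i$. On the event $\mathcal F$, both $D_0$ and $D_1$ are $\delta$-separable by (S).

Fix the keys and the reserve for the moment. Let $q_\sigma$ be the probability, averaged over $w$, that after $t$ examples from $D_\sigma$ the learner predicts 1 on a fresh instance from $Z_\kappa\times Z_{\kappa'}$. We show that on average $q_1$ is not much larger than $q_0$.

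*Generating the samples.* Draw $R$ from the binomial distribution with parameters $t$ and $\eta$. Draw $\mathbf c$ uniformly from the nonnegative integer vectors of length $2m$ with sum $R$. Independently of these, draw independent pairs $(z^1_\tau,z^0_\tau)$ for $\tau\le t$, in which the two examples have the same label and $z_\tau^\sigma\sim\bar G_\sigma$. Let $\Lambda_\sigma(\mathbf c)$ be the multiset consisting of $z^\sigma_1,\dots,z^\sigma_{t-R}$ and $c_i$ copies of each $e_i$. A multinomial vector with uniformly random probabilities is uniformly distributed, so $\Lambda_\sigma(\mathbf c)$ is distributed as a sample of size $t$ from $D_\sigma$, averaged over $w$. Put
$$\Delta_j=\sum_{\tau\le j}\big(\Phi(z^1_\tau)-\Phi(z^0_\tau)\big),\qquad h_i=2+\max_{0\le j\le t}|\Delta_{j,i}| .$$

*Making the trades.* Suppose that $\mathcal F$ holds and that $\mathbf c\ge\mathbf h$ in every coordinate. We claim that the learner predicts in the same way after $\Lambda_1(\mathbf c)$ and after $\Lambda_0(\mathbf c+\Delta_{t-R})$.

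Suppose that we replace part of a multiset by a part of equal size that leads to the same state, and that the old and new multisets are both $\delta$-separable. Then the predictions do not change, since order-blindness lets us present the replaced part first.

We convert $z^1_\tau$ into $z^0_\tau$ by two such replacements. Let $(A,B)$ and $(A',B')$ be the pairs of sets chosen for these two examples. First replace $z^1_\tau,(e_i)_{i\in A}$ by $(e_i)_{i\in B}$. Then replace $(e_i)_{i\in B'}$ by $z^0_\tau,(e_i)_{i\in A'}$. Both steps are possible if every reserve count is at least 2 beforehand, and together they add $\Phi(z^1_\tau)-\Phi(z^0_\tau)$ to the counts.

Among the indices $\tau\le t-R$, convert first those with label 1 and then those with label 0, each group in increasing order. The two labels affect disjoint coordinates. So between conversions the $i$th count always has the form $c_i+\Delta_{j,i}$, which is at least 2. During the first stage all examples labeled 0 have far free arrays, and during the second stage all examples labeled 1 do. Every multiset along the way is thus $\delta$-separable by (S), and the claim follows.

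Given $R$ and the pairs, the map $\mathbf c\mapsto\mathbf c+\Delta_{t-R}$ is injective, and it sends the vectors with $\mathbf c\ge\mathbf h$ to nonnegative vectors with sum $R$. Since $\mathbf c$ is uniform, we obtain
$$q_1\le q_0+\Pr[\mathbf c\not\ge\mathbf h]\qquad\text{on }\mathcal F. \tag{1}$$

*The reserve rarely runs out.* Given $R$, the most likely value of $c_i$ is 0, and its probability is $(2m-1)/(R+2m-1)\le2m/(R+1)$. Also $\mathbb E[1/(R+1)]\le1/(\eta t)$. Since $\mathbf h$ is independent of $(R,\mathbf c)$,
$$\Pr[c_i<h_i]\le\frac{2m}{\eta t}\,\mathbb E\,h_i .$$
The sequence $\Delta_{j,i}-j\mu_i$ is a martingale whose increments have variance at most 4. Doob's inequality gives $\mathbb E\,h_i\le2+4\sqrt t+t|\mu_i|$. Now sum over $i$ and average over the keys and the reserve. For $t\ge n^{r+1}$, Lemma 2 gives
$$\Pr[\mathbf c\not\ge\mathbf h]\le\frac{4m^2}{\eta}\Big(\frac6{\sqrt t}+d^{-(r+1)/2}\Big)=O\big(n^{-1/2}(\log n)^{(r+1)/2}\big). \tag{2}$$
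This is at most $\eta$ when $n$ is large.

*Counting mistakes.* Choose $\sigma$ uniformly and run the learner on $D_\sigma$. Drawing the example of trial $t+1$ from $G_\sigma$ instead changes any probability by at most $2\eta$, by Lemma 2. We count only the mistakes on the component of weight $p/2$ described in Section 3.1. By (1) and (2),
$$\Pr[\mathcal F\text{ and a mistake}]\ \ge\ \frac p4\,\mathbb E\big[\mathbf 1_{\mathcal F}\,(1-q_1+q_0)\big]-2\eta\ \ge\ \frac p4(1-2\eta)-2\eta\ \ge\ \epsilon_r .$$
The required random distribution is $D_\sigma$ conditioned on $\mathcal F$. It does not depend on $t$. By the reverse Fatou lemma its average mistake rate is at least $\epsilon_r$, so some realization has mistake rate at least $\epsilon_r$. ∎

The targets in this proof are simple: each is a conjunction or a disjunction of $O(\log n)$ literals.

## 4 Randomized Updates

We now give the learner free access to a read-only random string. The memory bound applies for each value of the string, and order-blindness refers to the prediction probabilities averaged over the string. Such a learner can keep a uniformly random subsample of its examples, and so escapes Theorem 2. It cannot do much better than that.

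**Theorem 3** *There is an absolute constant $c>0$ such that the following hold for all large $n$. Let $0<\delta\le1/17$ and $1\le s\le2^{n/25}$, and put $\Gamma=\min\{n,\delta^{-2}\}$.*

1. *There is a random $\delta$-separable distribution on which, for every $t$, every order-blind learner that uses $s$ bits throughout the first $t$ trials errs in trial $t+1$ with probability at least*
$$c\,\min\Big\{1,\ \frac{n\Gamma}{s\log^2(2n/\Gamma)}\Big\}.$$
2. *If $s\ge n+1$, some order-blind learner with $s$ bits has mistake rate $O(n\Gamma(\log n)/s)$ on every $\delta$-separable distribution. If $\delta\le n^{-1/2}$, the rate is $O(n^2/s)$.*

*Proof of part 2.* Keep a uniform subsample of $m=\lfloor s/(n+1)\rfloor$ examples [Vit85], and shuffle it before each prediction. This is order-blind, and once $m$ trials have passed the stored examples are independent draws from the distribution. If $\delta>n^{-1/2}$, run *SASB* on a prefix whose length is uniform in $\{0,\dots,m-1\}$. The probability of a mistake is at most the mistake bound of *SASB* divided by $m$. Otherwise use the predictor of [HLW94]. Given $m$ independent examples labeled by a concept from a class of VC dimension $n+1$, it errs with probability at most $2(n+1)/(m+1)$. ∎

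For part 1 we again move between two distributions. Each step now has a small chance of being noticed, so we reorder the data afresh at each step to keep the total small. The notation below is independent of Section 3, and $[N]$ denotes $\{1,\dots,N\}$.

### 4.1 The distribution

Let $d$ be the largest power of 2 that is at most $n/10$. Let $H$ be the $d\times d$ Sylvester–Hadamard matrix. Its rows are orthogonal, and each column has at least $d/2$ entries equal to $+1$. Put
$$K=\big\lfloor\min\{d/4,\,(17\delta)^{-2}\}\big\rfloor,\quad \lambda=2+\ln\frac dK,\quad N=\Big\lceil\frac{400s\lambda^2}{Kd}\Big\rceil,\quad \beta=\sqrt{\frac{s}{KNd}} .$$
Then $\lambda\beta\le1/20$. We will prove a mistake probability of at least $1/(64N)$. This suffices, since $d=\Theta(n)$ and $K=\Theta(\Gamma)$.

A *probe* is a pair $(h,\mathbf v)\in[d]\times\{\pm1\}^d$. A *key* is a triple $(i,j,Z)$ with $i,j\in[d]$ and $Z\subseteq[d]$ of size $K$. The probe *fits* the key if $h\notin Z$ and $H_{hi}=v_j=1$. At least $1/8$ of all probes fit any given key.

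An instance is a tuple $(k,a,b,u,v)$, where $k\in[K]$, $a,b\in[N]$, and $u,v$ are probes. We encode $k$, and the index $h$ of each probe, by the corresponding row of $H$, writing signs as bits. We encode $a$ and $b$ by a binary code of length $\ell=\lfloor n/4\rfloor$ and distance at least $\ell/4$. A greedy choice gives at least $e^{\ell/8}$ codewords, which exceeds $N$ for large $n$. In all we use $5d+2\ell\le n$ attributes.

Choose the following *secrets* independently and uniformly: $a^*,b^*\in[N]$, a key $\kappa$ for $u$, a key $\kappa'=(i,j,Z)$ for $v$, and signs $\sigma_1,\dots,\sigma_K$. Our distribution is uniform on a list of $2KNd$ examples, generated independently given the secrets.

For each $(k,b,h)\in[K]\times[N]\times[d]$ the list has an entry $(k,a^*,b,u,(h,\mathbf v))$ with label 1. Here $u$ is a uniform probe fitting $\kappa$, and $\mathbf v$ is uniform. There is one exception. If $b=b^*$, $\sigma_k\ne1$ and $h\notin Z$, we *block* the entry by setting $v_j=-H_{hi}$, so that its second probe cannot fit.

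The entries with label 0 are defined symmetrically. For each $(k,a,h)$ there is an entry $(k,a,b^*,(h,\mathbf u),v)$, where $v$ is a uniform probe fitting $\kappa'$. It is blocked with respect to $\kappa$ if $a=a^*$, $\sigma_k\ne-1$ and $h$ is outside the set in $\kappa$.

To check separability, define the *weight* of an affine function of the attributes to be the sum of the absolute values of its nonconstant coefficients. Any function $\phi$ on $[d]$ is an affine function of the encoded index, with weight at most $2\|\phi\|_2$, because $\|H^{-1}\phi\|_1\le\|\phi\|_2$. Writing $v=(h,\mathbf v)$, the function
$$B=\frac4\ell\operatorname{dist}(b,b^*)+\mathbf 1[h\in Z]+\mathbf 1[H_{hi}=-1]+\mathbf 1[v_j=-1]$$
therefore has weight at most $6+2\sqrt K$, where dist is the Hamming distance between codewords. It is 0 if $b=b^*$ and $v$ fits, and is at least 1 otherwise. Define $A$ in the same way from $a$ and $u$.

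The function $B-A+\sigma_k/2$ is at least $1/2$ on entries labeled 1 and at most $-1/2$ on entries labeled 0. Its weight is at most $12+5\sqrt K\le1/\delta$. Dividing by the weight and adding a constant gives a score, so the list is $\delta$-separable. It remains so if further entries are blocked.

### 4.2 Proof of the lower bound

Let $\omega$ consist of the learner's random string and the list positions drawn in the first $t$ trials. For any set $E$ of positions chosen independently of $\omega$, order-blindness lets us present the draws from $E$ first. Let $W$ be the state after those draws. Given $\omega$ and $E$, the prediction depends on the entries in $E$ only through $W$, which takes at most $2^s$ values.

We use two standard facts. The mutual informations between $W$ and independent random variables sum to at most $s$ nats. Consequently, by Pinsker's inequality, if $V$ is an array of independent fair signs and $\bar V=\mathbb E[V\mid W]$, then
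$$\mathbb E\|\bar V\|_2^2\le2s. \tag{3}$$

Choose $k^*$ uniformly in $[K]$. Let $\mathbf x^*=(k^*,a^*,b^*,u^*,v^*)$, where $u^*$ and $v^*$ are fresh uniform fitting probes. For $\tau\in\{1,0,-1\}$, let $q_\tau$ be the probability that the learner predicts 1 on $\mathbf x^*$ after $t$ trials when $\sigma_{k^*}$ is set to $\tau$. (For $\tau=0$, entries of both labels are blocked.) When $\sigma_{k^*}=1$, write $I=\{k:\sigma_k=1\}$. Given $I$, the index $k^*$ is uniform in $I$. Also $\mathbb E[1/|I|]\le2/K$, since $|I|-1$ is binomial with parameters $K-1$ and $1/2$.

**Lemma 3** *$|q_1-q_{-1}|\le2\lambda\beta$.*

*Proof.* By symmetry it is enough to show that $|q_1-q_0|\le\lambda\beta$. Set $\sigma_{k^*}=1$. For $0\le\nu\le d-K$, experiment $\nu$ chooses a uniform set $Y\subseteq[d]\setminus Z$ of size $\nu$, and blocks the label 1 entries $(k^*,b^*,h)$ with $h\notin Z\cup Y$. Experiment $d-K$ gives $q_1$ and experiment 0 gives $q_0$. We can obtain experiment $\nu-1$ from experiment $\nu$ by blocking one more entry, with $h$ uniform in $Y$.

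To compare these two, let $J=Z\cup Y$, and let $E$ be the set of label 1 positions $I\times[N]\times J$. Let $V$ be the array of all coordinates of the vectors $\mathbf v$ in these entries. Condition on $\omega,I,J,a^*,\kappa$ and the probes $u$ in these entries. Then $W$ is a fixed function of $V$. The variables $k^*,b^*,i,j,Y$ are independent and uniform, with $k^*\in I$ and with $Y$ a subset of $J$ of size $\nu$.

Given these variables, $V$ is uniform in experiment $\nu$. In experiment $\nu-1$ its density with respect to the uniform distribution is
$$1-\frac1\nu\sum_{h\in Y}H_{hi}V_{k^*,b^*,h,j}.$$
The entries outside $E$ and the instance $\mathbf x^*$ are conditionally independent of $V$, and have the same distribution in both experiments. The change in the prediction probability is thus at most the average total variation distance between the two distributions of $W$. This equals
$$\frac1{2\nu}\,\mathbb E\Big|\sum_{h\in Y}H_{hi}\bar V_{k^*,b^*,h,j}\Big|,$$
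where $W$ and $\bar V=\mathbb E[V\mid W]$ are computed with $V$ uniform.

Square the sum and average over $i$. The cross terms vanish because the rows of $H$ are orthogonal. Averaging also over $Y,k^*,b^*,j$ leaves
$$\frac{\nu}{\nu+K}\cdot\frac{\|\bar V\|_2^2}{|I|Nd}.$$
By (3) and $\mathbb E[1/|I|]\le2/K$, the mean of this is at most $4\beta^2\nu/(\nu+K)$. So consecutive experiments differ by at most $\beta/\sqrt{\nu(\nu+K)}$. Finally,
$$\sum_{\nu=1}^{d-K}\frac1{\sqrt{\nu(\nu+K)}}\le\sum_{\nu=1}^{K}\frac1{\sqrt{\nu K}}+\sum_{\nu=K+1}^{d}\frac1\nu\le\lambda.\qquad∎$$

It remains to pass from the fresh instance $\mathbf x^*$ to an entry of the list. Set $\sigma_{k^*}=1$ and choose $h$ uniformly in $[d]$. Let $\mathbf x'$ be the instance at the label 1 position $(k^*,b^*,h)$, and let $\mathbf x''$ be a fresh instance generated by the rule for that position.

Take $E=I\times[N]\times[d]$ and condition on $\omega,I,a^*,\kappa$. The entries in $E$ are independent, and they are independent of the remaining secrets and of the entries outside $E$. The position $(k^*,b^*,h)$ is uniform in $E$. So the mutual information between $W$ and the entry at that position averages at most $s/(|I|Nd)$. By Pinsker's inequality, the probabilities of predicting 0 on $\mathbf x'$ and on $\mathbf x''$ differ by at most
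$$\mathbb E\sqrt{\frac{s}{2|I|Nd}}\le\beta .$$
The second probe of $\mathbf x''$ is uniform and independent of the list. It fits with probability at least $1/8$, and given that it fits, $\mathbf x''$ is distributed as $\mathbf x^*$. The learner therefore errs on $\mathbf x'$ with probability at least $(1-q_1)/8-\beta$.

With probability $1/(4N)$, the example of trial $t+1$ has label 1, $b=b^*$ and $\sigma_k=1$. Conditioned on this event, it is distributed as $\mathbf x'$. The symmetric event for label 0 has the same probability, and gives a mistake with probability at least $q_{-1}/8-\beta$. By Lemma 3, and since $\lambda\ge2$ and $\lambda\beta\le1/20$, the probability of a mistake is at least
$$\frac1{4N}\Big(\frac{1-q_1+q_{-1}}8-2\beta\Big)\ \ge\ \frac1{4N}\Big(\frac18-\frac54\lambda\beta\Big)\ \ge\ \frac1{64N}.$$
This proves Theorem 3. ∎

## 5 Conclusion

The apobayesian conversion of [LM97] achieves something that no prior over models with independent trials can achieve in comparable space. A mistake-driven learner lets its earlier examples decide which later ones to keep. A Bayesian learner must reach the same predictions whichever examples come first. With deterministic updates, the best it can do on separable data is, up to a constant factor in the exponent, to record all correlations of order about $\delta^{-1/2}\log(1/\epsilon)$.

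Our results do not cover priors under which the examples depend on time or on earlier trials, nor approximate inference whose prediction probabilities depend on the order of the data. Three quantitative questions remain. We do not know the constant in the exponent of Corollary 1, whether the factor $1/4$ in Theorem 2 can be raised to $1/2$, or which logarithmic factors belong in Theorem 3 when $\delta$ is much larger than $n^{-1/2}$.

## References

[BBS22] G. Brown, M. Bun, and A. Smith. Strong memory lower bounds for learning natural models. In *Conference on Learning Theory*, 2022.

[DF19] A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In *Advances in Neural Information Processing Systems*, 2019.

[DF20] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In *ACM Symposium on Theory of Computing*, 2020.

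[DKS19] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. In *Conference on Learning Theory*, 2019.

[FMS+10] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina. On distributing symmetric streaming computations. *ACM Transactions on Algorithms*, 6(4), 2010.

[Gan08] S. Ganguly. Lower bounds on frequency estimation of data streams. In *Computer Science Symposium in Russia*, 2008.

[HAB17] J. Huggins, R. Adams, and T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In *Advances in Neural Information Processing Systems*, 2017.

[HLW94] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

[KS08] A. Klivans and R. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 74:35–48, 2008.

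[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[LM97] N. Littlestone and C. Mesterharm. An apobayesian relative of Winnow. In *Advances in Neural Information Processing Systems 9*, pages 204–210, 1997.

[LNW14] Y. Li, H. L. Nguyễn, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *ACM Symposium on Theory of Computing*, 2014.

[LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

[OI26] Order-invariant online learning forces an exponential family. arXiv:2612.28764, 2026.

[She11] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40:1969–2000, 2011.

[Špa08] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[Vit85] J. S. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software*, 11:37–57, 1985.
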